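\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gks}{\textsc{gksl}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\GA}{\mathbf{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cTO}{\overline{\mathsf{TO}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Generators of Markovian Thermal Operations\\ beyond Detailed Balance:\\
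Currents, Dephasing, and a Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We pursue two goals. First, we add one real parameter to the construction of generators of Markovian thermal operations due to vom Ende, Malvetti, Dirr and Schulte-Herbr\"uggen, and show that the extended family is dense among all such generators of an $n$-level system. The original family had been conjectured to be dense. This fails for every Hamiltonian with $n\geq3$ and every positive temperature, because the family misses equilibrium currents.

Second, we determine how much pure dephasing these currents cost. In every finite dimension a linear programme decides which generators made of jumps between energy levels are thermal. For $n\geq3$ and a non-degenerate ground state, let $T_*$ be the temperature at which that state has Gibbs weight $\frac12$. Above $T_*$, currents can flow without pure dephasing. With jump activity at most one and pure dephasing at most $\varepsilon$, the largest current is of order $1/\ln(1/\varepsilon)$ at $T_*$. Below $T_*$ it is of order $\varepsilon^{\min\{T_*/T-1,\,1/2\}}$, up to a logarithmic factor at the single temperature $\frac23T_*$.
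\end{abstract}

\section{Introduction}

Thermal operations are the free processes of the resource theory of quantum thermodynamics \cite{HO13}, while relaxation in continuous time is usually modelled by a \gks-equation. Linking the two requires knowing which \gks-generators produce semigroups inside the closure of the thermal operations. These generators form a convex cone $\fw$, the \emph{Lie wedge}.

Vom Ende, Malvetti, Dirr and Schulte-Herbr\"uggen \cite[Thm.~2]{EMDS} showed that every energy-conserving Hamiltonian of system and bath yields elements of $\fw$. They conjectured that the closure $\fw_0$ of this family is all of $\fw$ \cite[Conj.~1]{EMDS}, and they verified this for a qubit. An outer bound for $\fw$ is the wedge of enhanced thermal operations, which consists of the time-covariant generators annihilating the Gibbs state \cite{LK22}, \cite[Lem.~2]{EMDS}. Two examples, both proved below, show that neither bound is exact.
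\begin{itemize}
\item[(1)] Strong energy-conserving collisions with thermal ancillas, occurring at random times, can drive a stationary current around a cycle $1\to2\to3\to1$ of levels. No element of $\fw_0$ carries a current.
\item[(2)] The generator consisting of the three jumps of this cycle and nothing else is enhanced thermal for suitable rates. It is not in $\fw$, unless $n=3$ and the Gibbs state is maximally mixed.
\end{itemize}
A heat bath can thus sustain currents, but it may have to dephase the system in order to do so. The main part of this article quantifies that constraint.

The closest earlier work is by Luo, Czartowski, Hubmann, Milz and Binder \cite{Luo26}. For non-trivial Hamiltonians they identify the generators of \cite[Thm.~2]{EMDS} with the time-covariant generators obeying quantum detailed balance, and they state that the conjecture follows. With the definitions of \cite{EMDS}, which we adopt, this last statement is contradicted by Cor.~\ref{cor:false}. Their identification of $\fw_0$ is unaffected, and our proofs do not use it.

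Several ingredients are known from other settings. K\"ummerer and Maassen \cite{KM87} described the generators of random-unitary semigroups, where Poisson terms appear next to diffusive ones. In the low-density limit \cite{Dumcke85}, Alicki, \v{S}indelka and Gelbwaser-Klimovsky \cite{ASG23} found equilibrium currents beyond the Born approximation. For a single channel, thermal operations can preserve less coherence than enhanced ones \cite{CSHO15,DDH21,CS26}. Haagerup and Musat \cite{HM11} gave a dephasing semigroup on four levels which is not factorisable. As far as we know, Thms.~\ref{thm:jump} and \ref{thm:tradeoff} have no counterpart in these works.

\bigskip\noindent
\textbf{Structure and Main Results.}
Sec.~\ref{sec:setting} fixes the setting. In Sec.~\ref{sec:wedge} we extend \cite[Thm.~2]{EMDS} so that its converse holds up to closure (Thm.~\ref{thm:wedge}), and we refute the conjecture for all $n\geq3$ (Cor.~\ref{cor:false}). Both steps are elementary. We then give a family of thermal generators whose description involves no bath (Thm.~\ref{thm:family}).

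Sec.~\ref{sec:jump} characterises by linear inequalities the transition rates which are compatible with vanishing pure dephasing inside prescribed groups of levels (Thm.~\ref{thm:jump}). Sec.~\ref{sec:tradeoff} determines the order of the largest current at small dephasing, for $n\geq3$ and up to a logarithm at one temperature (Thm.~\ref{thm:tradeoff}). In particular, the conjectured converse does hold for generators without pure dephasing if a ground state has Gibbs weight above $\frac12$, and it fails for them if that weight is below $\frac12$. The longer proofs are in the appendices.

\section{Setting of Markovian Thermal Dynamics}\label{sec:setting}

Fix $T\in(0,\infty]$ and $H_0=\sum_{i=1}^nE_i\kb ii$ with $E_1\leq\dots\leq E_n$. Degenerate energies and gaps are allowed, and any eigenbasis may be chosen. Put $Z:=\sum_ie^{-E_i/T}$ and $d_i:=e^{-E_i/T}/Z$. The letters $c,C$ denote positive constants which depend only on $H_0$ and $T$ and may change from line to line. Superoperators carry the Hilbert--Schmidt norm, and
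\[
\GA_V(\rho):=\tfrac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger .
\]

\paragraph*{Thermal Operations and Their Lie Wedge.}
A \emph{bath} is a Hamiltonian $H_B=\sum_{k=1}^mE_k'\kb{g_k}{g_k}$ on some $\mathbb C^m$, with Gibbs state $\rho_B=\sum_k\omega_k\kb{g_k}{g_k}$ at temperature $T$. An operator on $\mathbb C^n\otimes\mathbb C^m$ is \emph{energy-conserving} if it commutes with $H_0\otimes\one+\one\otimes H_B$. Let $\cTO$ be the closure of the set of maps
\[
\Phi_U(\rho):=\tr_B\big(U(\rho\otimes\rho_B)U^\dagger\big),
\]
taken over all baths and all energy-conserving unitaries $U$. Set
\[
\fw:=\{L:e^{tL}\in\cTO\text{ for all }t\geq0\},\qquad
\fk:=\{-i\ad_H:H=H^\dagger,\ [H,H_0]=0\}.
\]
The closed semigroup generated by $\exp(\fw)$ is the set $\mathsf{MTO}$ of Markovian thermal operations. We use the following facts from \cite[Props.~2, 3 \& Lem.~1]{EMDS}. The set $\cTO$ is a compact convex semigroup with identity, and its elements fix the Gibbs state. The set $\fw$ is a closed convex cone of \gks-generators, and its purely Hamiltonian elements are exactly those of $\fk$.

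For an operator $W$ on system and bath define
\begin{equation}\label{eq:GammaW}
\GA[W]:=\tr_B\GA_W\big((\cdot)\otimes\rho_B\big)=\sum_{j,k=1}^m\omega_k\,\GA_{\langle g_j|W|g_k\rangle}\,.
\end{equation}
Then \cite[Thm.~2]{EMDS} says that $\fw$ contains
\[
\fw_0:=\overline{\{K-\GA[H_{\sf tot}]:K\in\fk,\ H_{\sf tot}\text{ Hermitian and energy-conserving}\}}\,,
\]
where the bath is arbitrary and its partition function has been absorbed into $H_{\sf tot}$. Rescaling $H_{\sf tot}$ and taking direct sums of baths shows that $\fw_0$ is a convex cone. The conjecture reads $\fw=\fw_0$.

\paragraph*{Fluxes, Currents, and Pure Dephasing.}
A \emph{flux} is an $n\times n$ matrix $F$ with non-negative entries and zero diagonal such that $\sum_iF_{ij}=\sum_iF_{ji}$ for all $j$. Its \emph{escape rates}, \emph{activity} and \emph{current} are
\[
q_j(F):=\frac1{d_j}\sum_iF_{ij}\,,\qquad A(F):=\sum_{i,j}F_{ij}\,,\qquad J(F):=\max_{i,j}|F_{ij}-F_{ji}|\,.
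\]
Each flux defines the \emph{pure jump generator}
\[
L_F:=-\sum_{i\neq j}\frac{F_{ij}}{d_j}\,\GA_{\kb ij}\,,
\]
which commutes with $\ad_{H_0}$ and annihilates the Gibbs state. Conversely, each $L\in\fw$ has the flux $F_{ij}(L):=d_j\langle i|L(\kb jj)|i\rangle$, $i\neq j$, and we write $q_j(L)$, $A(L)$, $J(L)$ accordingly. Its \emph{pure dephasing rates} are
\[
\gamma_{ij}(L):=-\operatorname{Re}\langle i|L(\kb ij)|j\rangle-\tfrac12\big(q_i(L)+q_j(L)\big),\qquad\gamma(L):=\max_{i,j}\gamma_{ij}(L)\,.
\]
They measure the decay of coherences in excess of what the lifetimes of the levels enforce. Both $F_{ij}$ and $\gamma_{ij}$ are linear in $L$. If $L=-i\ad_H-\sum_k\GA_{V_k}$, direct substitution gives
\begin{equation}\label{eq:rates}
F_{ij}(L)=d_j\sum_k|(V_k)_{ij}|^2\quad(i\neq j),\qquad
\gamma_{ij}(L)=\tfrac12\sum_k|(V_k)_{ii}-(V_k)_{jj}|^2 .
\end{equation}

\begin{lemma}\label{lem:symmetric}
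Every $L\in\fw_0$ has $J(L)=0$. If $S$ is a symmetric flux, then $L_S\in\fw_0$.
\end{lemma}
\begin{proof}
The flux of $K-\GA[H_{\sf tot}]$ is $F_{ij}=\sum_{k,l}d_j\omega_k|\langle i,g_l|H_{\sf tot}|j,g_k\rangle|^2$. In each non-zero term energy conservation gives $d_j\omega_k=d_i\omega_l$. As $H_{\sf tot}$ is Hermitian, $F$ is symmetric, and this passes to the closure.

For $i\neq j$ take $H_B=\diag(-E_i,-E_j)$ and $H_{\sf tot}=\kb{i,g_1}{j,g_2}+\kb{j,g_2}{i,g_1}$. Then $\GA[H_{\sf tot}]$ is a positive multiple of $d_j^{-1}\GA_{\kb ij}+d_i^{-1}\GA_{\kb ji}$. Summing over pairs with suitable weights gives $-L_S$.
\end{proof}

\section{The Lie Wedge of Thermal Operations}\label{sec:wedge}

We start from a consequence of convexity. The inclusion $\cTO-\id\subseteq\fw$ already appears in the proof of \cite[Cor.~1]{EMDS}.

\begin{lemma}\label{lem:cone}
The generators $\nu(\Phi_U-\id)$, with $\nu>0$ and $U$ an energy-conserving unitary, form a dense subset of $\fw$.
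\end{lemma}
\begin{proof}
The map $e^{t(\Phi_U-\id)}=e^{-t}\sum_kt^k\Phi_U^k/k!$ lies in the closed convex semigroup $\cTO$. Conversely, $L\in\fw$ is the limit of $(e^{tL}-\id)/t$ as $t\to0^+$, and $e^{tL}$ is within $t^2$ of some $\Phi_U$.
\end{proof}

Given $U$, put $Y:=\one-U$ and $X:=(Y-Y^\dagger)/2i$. Unitarity gives $Y=iX+\frac12Y^\dagger Y$, so that $U(\cdot)U^\dagger-\id=-i\ad_X-\GA_Y$. Tracing out the bath yields
\begin{equation}\label{eq:collision}
\Phi_U-\id=-i\ad_{H'}-\GA[Y]\,,\qquad H':=\sum_k\omega_k\langle g_k|X|g_k\rangle\,.
\end{equation}
Here $[H',H_0]=0$, because $X$ is energy-conserving.

\begin{thm}\label{thm:wedge}
For every $H_0$ and $T\in(0,\infty]$, the wedge $\fw$ is the closure of the set of generators
\begin{equation}\label{eq:full}
K-\GA\big[H_{\sf tot}(\one+isH_{\sf tot})^{-1}\big],
\end{equation}
where $K\in\fk$, $s\geq0$, the bath is arbitrary, and $H_{\sf tot}$ is Hermitian and energy-conserving.
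\end{thm}
\begin{proof}
Let $s>0$ and $W:=H_{\sf tot}(\one+isH_{\sf tot})^{-1}$. The Cayley transform
\[
U:=(\one-isH_{\sf tot})(\one+isH_{\sf tot})^{-1}=\one-2isW
\]
is an energy-conserving unitary. By Eq.~\eqref{eq:collision}, $(\Phi_U-\id)/4s^2$ and $-\GA[W]$ differ by an element of $\fk$. Hence \eqref{eq:full} lies in $\fw$ for $s>0$, and by continuity for $s=0$.

Conversely, let $\nu(\Phi_U-\id)$ be given. After multiplying $U$ by a phase, $-1$ is not an eigenvalue. Then $U$ is a Cayley transform as above with $s=1/(2\sqrt\nu)$, so $\nu(\Phi_U-\id)$ has the form \eqref{eq:full}. Now apply Lem.~\ref{lem:cone}.
\end{proof}

The case $s=0$ is \cite[Thm.~2]{EMDS}. In the language of scattering theory, that case is the Born approximation and $W$ is the full transition operator, cf.~\cite{Dumcke85,ASG23}.

\subsection{Worked Example: A Current Driven by a Three-Level Bath}

Let $n\geq3$ and $H_B=\diag(-E_1,-E_2,-E_3)$. Let $U$ act as
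\[
|1,g_1\rangle\mapsto|2,g_2\rangle\mapsto|3,g_3\rangle\mapsto|1,g_1\rangle
\]
and fix all other product basis vectors. The three displayed vectors have total energy zero, so $U$ is energy-conserving and $L:=\Phi_U-\id\in\fw$. Its flux satisfies $F_{21}=d_1\omega_1>0$ and $F_{12}=0$. By Lem.~\ref{lem:symmetric}, $L\notin\fw_0$. This proves the first assertion of the following result.

\begin{corollary}\label{cor:false}
For $n\geq3$, every $H_0$ and every $T\in(0,\infty]$ one has $\fw_0\neq\fw$, so \cite[Conj.~1]{EMDS} is false. Moreover, the closed semigroup generated by $\exp(\fw_0)$ is a proper subset of $\mathsf{MTO}$.
\end{corollary}

\noindent
The second assertion says that time-dependent generators do not close the gap. It is proved in App.~A.

\subsection{An Explicit Family of Generators}

To construct generators with little dephasing we need a description in which no bath appears. Let $\mathcal U_+$ be the compact set of unitary $n\times n$ matrices $u$ with all $u_{jj}\in[0,1]$. For a finite positive Borel measure $\pi$ on $\mathcal U_+$ define the flux $F^\pi_{ij}:=\int|u_{ij}|^2\,d\pi$, $i\neq j$, and the functions
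\[
y_j(x):=\inf\big\{y\geq0:\pi(\{u:1-u_{jj}>y\})\leq d_jx\big\},\qquad x>0 .
\]
Thus $y_j$ is the decreasing rearrangement of $1-u_{jj}$ with respect to $\pi/d_j$.

\begin{thm}\label{thm:family}
For every such $\pi$, the generator
\[
L^\pi:=L_{F^\pi}-\int_0^\infty\GA_{\diag(y_1(x),\dots,y_n(x))}\,dx
\]
lies in $\fw$. Its flux is $F^\pi$, and $\gamma_{ij}(L^\pi)=\frac12\int_0^\infty(y_i-y_j)^2\,dx$.
\end{thm}

\noindent
The proof is given in App.~B. It uses a bath with exponentially growing degeneracies, as in \cite{HO13}. The additional step is to order the collisions in each energy shell so that the survival amplitudes of different levels are aligned.

\section{Generators without Pure Dephasing}\label{sec:jump}

Time covariance alone allows all coherences to decay at the rate set by the lifetimes, cf.~\cite{LKM17}, and $L_F$ attains this limit. We now decide when a heat bath can do so. By Eq.~\eqref{eq:rates}, the condition $\gamma_{ij}(L)=0$ defines an equivalence relation on the levels, so it is natural to prescribe one.

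\begin{thm}\label{thm:jump}
Let $H_0$ and $T\in(0,\infty]$ be arbitrary, let $F$ be a flux, and let $\sim$ be an equivalence relation on $\{1,\dots,n\}$. The following are equivalent:
\begin{itemize}
\item[(i)] Some $L\in\fw$ has flux $F$ and satisfies $\gamma_{ij}(L)=0$ whenever $i\sim j$.
\item[(ii)] Some symmetric matrix $S$ with $0\leq S\leq F$ entrywise satisfies $q_i(F-S)=q_j(F-S)$ whenever $i\sim j$.
\end{itemize}
In particular, $L_F\in\fw$ if and only if $F$ is the sum of a symmetric flux and a flux whose escape rates are all equal.
\end{thm}

The harder direction is (i) $\Rightarrow$ (ii), because it must cover limits of ever larger baths. It follows from an estimate which is uniform in the bath. Define
\[
\delta_\sim(F):=\min_{S=S^\top,\ 0\leq S\leq F}\ \max_{i\sim j}\,|q_i(F-S)-q_j(F-S)|\,,\qquad\gamma_\sim(L):=\max_{i\sim j}\gamma_{ij}(L)\,.
\]
Writing $S_{ij}=\vartheta_{ij}\min\{F_{ij},F_{ji}\}$ with $\vartheta_{ij}=\vartheta_{ji}\in[0,1]$ shows that $\delta_\sim$ is continuous and positively homogeneous.

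\begin{proposition}\label{prop:log}
For all $L\in\fw$ and $\varepsilon\in(0,1)$,
\[
\delta_\sim(F(L))\,\ln(1/\varepsilon)\leq C\Big(A(L)+\sqrt{A(L)\gamma_\sim(L)/\varepsilon}\,\Big).
\]
\end{proposition}

\noindent
The proof is given in App.~C.

\begin{proof}[Proof of Thm.~\ref{thm:jump}]
``(i) $\Rightarrow$ (ii)'': Let $\varepsilon\to0$ in Prop.~\ref{prop:log} to get $\delta_\sim(F)=0$.

``(ii) $\Rightarrow$ (i)'': The flux $F':=F-S$ is a non-negative combination of directed cycles. Indeed, the support of a non-zero flux contains a cycle, and subtracting the largest admissible multiple of it leaves a flux with smaller support. Hence $F'=F^\pi$ for a measure $\pi$ on permutation matrices. For this measure, $y_j$ is the indicator function of $(0,q_j(F'))$. By Lem.~\ref{lem:symmetric} and Thm.~\ref{thm:family}, $L:=L_S+L^\pi$ lies in $\fw$. It has flux $F$ and $\gamma_{ij}(L)=\frac12|q_i(F')-q_j(F')|$, which gives (i).

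If all levels are equivalent, then all $y_j$ coincide and $L=L_F$. Together with $\gamma(L_F)=0$ this proves the last assertion.
\end{proof}

\begin{remark}
If $\sim$ is equality, Thm.~\ref{thm:jump} says that every flux occurs in $\fw$. This is the infinitesimal form of the known fact that $\cTO$ realises all Gibbs-stochastic matrices \cite{HO13,Shiraishi20}.

For the cycle $F_{21}=F_{32}=F_{13}=1$, with all other entries zero, only $S=0$ is admissible. The escape rates are $1/d_j$ for $j\leq3$ and zero otherwise. So $L_F\in\fw$ exactly when $n=3$ and $d_1=d_2=d_3$, which is example (2) of the introduction.
\end{remark}

\paragraph*{Explicit Result for Qutrits.}
For three levels the linear programme can be solved by hand.

\begin{corollary}\label{cor:qutrit}
Let $n=3$, let $F$ be a flux with current $J$, and put $m_{ij}:=\min\{F_{ij},F_{ji}\}$. Then $L_F\in\fw$ if and only if $J=0$ or
\[
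(1-2d_1)\,m_{12}\geq(d_1-d_3)\,J\qquad\text{and}\qquad(1-2d_1)\,m_{13}\geq(d_1-d_2)\,J\,.
\]
\end{corollary}
\begin{proof}
The case $J=0$ is Lem.~\ref{lem:symmetric}, so let $J>0$. The admissible matrices $F-S$ consist of $J$ times a directed $3$-cycle plus a symmetric part with entries $s_{ij}\in[0,m_{ij}]$. All escape rates equal $q\geq0$ exactly when $2s_{ij}=q(1-2d_k)-J$ for $\{i,j,k\}=\{1,2,3\}$.

If $d_1\geq\frac12$, this forces $s_{23}<0$, and the first stated inequality fails as well. If $d_1<\frac12$, all $s_{ij}$ increase with $q$, and they are non-negative exactly for $q\geq J/(1-2d_1)$. It remains to test $s_{ij}\leq m_{ij}$ at this smallest $q$. There $s_{23}=0$, and the other two conditions are the stated ones.
\end{proof}

\section{Currents, Dephasing, and the Critical Temperature}\label{sec:tradeoff}

The threshold $d_1=\frac12$ of Cor.~\ref{cor:qutrit} persists in all dimensions. Let $n\geq3$. If $E_1<E_2$, define $T_*\in(0,\infty)$ by
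\[
\sum_{j=2}^ne^{-(E_j-E_1)/T_*}=1\,,
\]
and otherwise put $T_*:=0$. Then $T<T_*$, $T=T_*$ and $T>T_*$ correspond to $d_1>\frac12$, $d_1=\frac12$ and $d_1<\frac12$, respectively. We measure the failure of the conjecture at small dephasing by
\begin{align*}
\cJ(\varepsilon)&:=\sup\{J(L):L\in\fw,\ A(L)\leq1,\ \gamma(L)\leq\varepsilon\},\\
\cD(\varepsilon)&:=\sup\{\dist(L,\fw_0):L\in\fw,\ A(L)\leq1,\ \gamma(L)\leq\varepsilon\}.
\end{align*}
The condition $A(L)\leq1$ fixes the unit of time. Both functions are non-decreasing, and $\cJ\leq C\cD$ by Lem.~\ref{lem:symmetric}. We write $f\asymp g$ if $cg\leq f\leq Cg$ for all small positive arguments.

\begin{thm}\label{thm:tradeoff}
Let $n\geq3$, let $H_0$ be arbitrary, and let $T\in(0,\infty]$.
\begin{itemize}
\item[(a)] If $T>T_*$, then $\cJ(0)>0$.
\item[(b)] If $T=T_*$, then $\cJ(\varepsilon)\asymp1/\ln(1/\varepsilon)$.
\item[(c)] If $T<T_*$ and $T\neq\frac23T_*$, then
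\[
\cJ(\varepsilon)\asymp\cD(\varepsilon)\asymp\varepsilon^{\min\{T_*/T-1,\;1/2\}} .
\]
\item[(d)] If $T=\frac23T_*$, then for small $\varepsilon>0$ both $\cJ(\varepsilon)$ and $\cD(\varepsilon)$ lie between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon\,\ln(1/\varepsilon)$.
\end{itemize}
In particular, for $T<T_*$ every $L\in\fw$ with $\gamma(L)=0$ belongs to $\fw_0$.
\end{thm}

The upper bounds below $T_*$ are the content of the next result, which is proved in App.~D.

\begin{proposition}\label{prop:power}
Let $n\geq3$ and $T<T_*$. Put $\phi(\varepsilon):=\varepsilon^{\min\{T_*/T-1,\,1/2\}}$ if $T\neq\frac23T_*$, and $\phi(\varepsilon):=\sqrt\varepsilon\ln(1/\varepsilon)$ otherwise. If $\alpha>0$, $\varepsilon\in(0,\frac12]$ and $L\in\fw$ satisfy $A(L)\leq\alpha$ and $\gamma(L)\leq\varepsilon\alpha$, then $\dist(L,\fw_0)\leq C\alpha\,\phi(\varepsilon)$.
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:tradeoff}]
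We write $[\,\cdot\,]$ for the indicator of a condition.

\smallskip\noindent\emph{Step 1: Part (a).}
Since $d_1<\frac12$, for small $\kappa>0$ each number $\beta_j:=d_j-\kappa[j\leq3]$ is positive and less than $\frac12\sum_i\beta_i$. Divide a circle into consecutive arcs of lengths $\beta_j$. Let $S_{ij}$ be the length of the set of points in arc $i$ whose antipode lies in arc $j$. Then $S$ is a symmetric flux with column sums $\beta_j$. Adding $\kappa$ times the cycle $1\to2\to3\to1$ gives a flux $F$ with all $q_j(F)=1$, $A(F)=1$ and $J(F)=\kappa$. By Thm.~\ref{thm:jump}, $L_F\in\fw$.

\smallskip\noindent\emph{Step 2: Upper bounds.}
Prop.~\ref{prop:power} covers (c) and (d), and letting $\varepsilon\to0$ there gives the last assertion. For (b) let all levels be equivalent, and let $F'=F-S$ attain $\delta_\sim(F)$. Since $\sum_{j\geq2}d_j=d_1=\frac12$,
\[
\sum_{i,j\geq2}F'_{ij}=\sum_{j\geq2}d_jq_j(F')-d_1q_1(F')\leq\tfrac12\delta_\sim(F)\,.
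\]
Moreover $F'_{1j}-F'_{j1}=\sum_{i\geq2}(F'_{ji}-F'_{ij})$ for $j\geq2$. Hence $J(F)=J(F')\leq\frac12\delta_\sim(F)$, and Prop.~\ref{prop:log} gives $\cJ(\varepsilon)\leq C/\ln(1/\varepsilon)$.

\smallskip\noindent\emph{Step 3: The lower bound $c\sqrt\varepsilon$.}
Let $\Pi$ be the cyclic shift $1\to2\to3\to1$. For $y\in(0,1]$ let $u^\circ(y)$ act on the first three levels as
\[
(1-y)\one+z_+\Pi+z_-\Pi^2,\qquad z_\pm:=\tfrac12\big(y\pm\sqrt{4y-3y^2}\,\big),
\]
and as the identity on the others. From $z_++z_-=y$ and $z_+z_-=y^2-y$ one checks that $u^\circ(y)$ is orthogonal, so it lies in $\mathcal U_+$. Also
\begin{equation}\label{eq:source}
|u^\circ_{21}(y)|^2-|u^\circ_{12}(y)|^2=y\sqrt{4y-3y^2}\geq y^{3/2}.
\end{equation}
For the point mass $\pi=\delta_{u^\circ(y)}$, Thm.~\ref{thm:family} gives $A(L^\pi)\leq6y$, $\gamma(L^\pi)\leq y^2/(2d_3)$ and $J(L^\pi)\geq y^{3/2}$. Dividing by $6y$ shows $\cJ(\varepsilon)\geq c\sqrt\varepsilon$ for small $\varepsilon$.

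\smallskip\noindent\emph{Step 4: The lower bounds for $\frac23T_*<T\leq T_*$.}
The idea is to drive a fixed current by strong collisions and to cancel the resulting dephasing by a cascade of ever weaker collisions which carry no current. Put $p:=T_*/T\in[1,\frac32)$, and for $j\geq2$ put $r_j:=d_j/d_1$ and $\lambda_j:=r_j^{1/p}$. Then $r:=\sum_{j\geq2}r_j\leq1$, and $\sum_{j\geq2}\lambda_j=1$ by the definition of $T_*$.

For a real unit vector $v\perp|1\rangle$, let $u^v(y)$ be the rotation by $\arccos(1-y)$ in the plane spanned by $|1\rangle$ and $v$. It satisfies
\[
1-u^v_{11}(y)=y\,,\qquad1-u^v_{jj}(y)=v_j^2\,y\quad(j\geq2),\qquad|u^v_{ij}(y)|=|u^v_{ji}(y)|\,.
\]
Write $u^{(j)}$ for the choice $v=|j\rangle$ and $u^\star$ for $v=\sum_{j\geq2}\sqrt{\lambda_j}\,|j\rangle$. Define
\[
h(y):=\frac{\sum_{j\geq2}r_j[y>\lambda_j]}{1-r+r_3}\,,\qquad
f_j(y):=r_j[y>\lambda_j]+\big(r_j-r_3[j\leq3]\big)h(y)\quad(j\geq2).
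\]
These functions are bounded, and they are non-negative because $r_2\geq r_3$. For $0<t<\lambda_n$ set
\[
\pi_t:=\int_t^1\Big(\delta_{u^\star(y)}+r_3h(y)\,\delta_{u^\circ(y)}+\sum_{j\geq2}f_j(y)\,\delta_{u^{(j)}(y)}\Big)\frac{dy}{y^{1+p}}\,.
\]

We compute the distribution of $1-u_{jj}$ under $\pi_t$ on $(0,1]$, as a density with respect to $y^{-1-p}dy$. For $j=1$ it vanishes below $t$, and on $[t,1]$ it equals
\[
1+r_3h+\sum_{j\geq2}f_j=1+r_3h+(1-r+r_3)h+(r-2r_3)h=1+h\,.
\]
For $j\geq2$, the substitution $y\mapsto\lambda_jy$ shows that the matrices $u^\star$ contribute the density $\lambda_j^p=r_j$ on $[\lambda_jt,\lambda_j]$. So the total density vanishes below $\lambda_jt$ and equals $r_j$ on $[\lambda_jt,t)$. On $[t,1]$ it equals
\[
r_j[y\leq\lambda_j]+r_3h\,[j\leq3]+f_j=r_j(1+h)\,.
\]
After division by $d_j$, all $n$ distributions therefore agree on $[t,1]$. Hence $y_j=y_1$ on the interval where $y_1>0$, and
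\[
\int_0^\infty(y_j-y_1)^2\,dx=\frac1{d_1}\int_{\lambda_jt}^ty^{1-p}\,dy\leq Ct^{2-p}.
\]
Thus $\gamma(L^{\pi_t})\leq Ct^{2-p}$.

Each matrix with parameter $y$ satisfies $\sum_{i\neq j}|u_{ij}|^2=\sum_j(1-u_{jj}^2)\leq2ny$. So $A(L^{\pi_t})\leq C\alpha_t$, where $\alpha_t:=\int_t^1y^{-p}dy$. Only $u^\circ$ contributes to $F_{21}-F_{12}$. As $h$ vanishes on $(0,\lambda_n]$ and is positive on $(\lambda_n,1]$, Eq.~\eqref{eq:source} gives $J(L^{\pi_t})\geq c$ independently of $t$. Normalising the activity, we obtain
\[
\cJ\big(Ct^{2-p}/\alpha_t\big)\geq c/\alpha_t\,.
\]
For $p>1$ we have $\alpha_t\asymp t^{1-p}$, so $\cJ(Ct)\geq ct^{p-1}$ for small $t$. For $p=1$ we have $\alpha_t=\ln(1/t)$, so $\cJ(Ct)\geq c/\ln(1/t)$ for small $t$. The lower bounds for $\cD$ follow from $\cJ\leq C\cD$.
\end{proof}

\section{Conclusions}

Replacing the total Hamiltonian in \cite[Thm.~2]{EMDS} by a transition operator gives, up to closure, all generators of Markovian thermal operations. From three levels on, the replacement is necessary because of equilibrium currents. Whether given transition rates can be realised without pure dephasing is decided by linear inequalities. Currents without pure dephasing exist exactly when every Gibbs weight is below $\frac12$. If one weight exceeds $\frac12$, generators with little dephasing are close to those of \cite{EMDS}, with an optimal H\"older exponent that depends only on $T/T_*$.

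\section{Outlook}

Three questions are left open. First, our bounds at $T=\frac23T_*$ differ by a logarithm. Second, Thm.~\ref{thm:wedge} involves baths of unbounded size, and we have no finite membership test for generators with general dephasing, even for qutrits. Finally, for populations the Markovian state transfers are already generated by two-level thermalisations \cite{LK22}. It would be useful for control to know by how much $\fw$ enlarges the reachable sets of states with coherence compared with $\fw_0$.

\section*{Appendix A: The Semigroup Statement in Corollary~\ref{cor:false}}

Let $\mathcal S_0$ be the closed semigroup generated by $\exp(\fw_0)$. Since $\fw\neq\fw_0$, it suffices to show that $L\in\fw_0$ whenever $e^{tL}\in\mathcal S_0$ for all $t\geq0$.

The set $\mathbf K:=\exp\fk$ is a compact Lie group with Lie algebra $\fk$. Conjugation by $\mathbf K$ is isometric and preserves $\fk$. It also preserves $\fw_0$, as one sees by conjugating $H_{\sf tot}$. Hence $\fw_0=\fk+\fp$, where $\fp:=\fw_0\cap\fk^\perp$ is a closed convex $\mathbf K$-invariant cone.

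As superoperators, $\ad_H$ has trace zero and $\GA_V$ has trace $n\tr(V^\dagger V)-|\tr V|^2$, which is positive unless $V$ is scalar. So an element of $\fp$ with trace zero is purely Hamiltonian, lies in $\fk$, and vanishes. By compactness, $\|D\|\leq-C\operatorname{Tr}D$ for all $D\in\fp$.

By the Trotter formula and the invariance of $\fp$, the products $\Theta\,e^{D_1}\cdots e^{D_l}$ with $\Theta\in\mathbf K$ and $D_i\in\fp$ are dense in $\mathcal S_0$. For small $t$ choose one within $t^2$ of $e^{tL}$. Since $\det\Theta=1$, comparing determinants gives $\sum_i\operatorname{Tr}D_i=O(t)$, so $\sum_i\|D_i\|=O(t)$. Therefore
\[
e^{D_1}\cdots e^{D_l}=\id+\sum_iD_i+O(t^2)
\]
uniformly in $l$. It follows that $\Theta=\id+O(t)$, so $\Theta=\id+K+O(t^2)$ with $K\in\fk$ of size $O(t)$. Altogether $tL=K+\sum_iD_i+O(t^2)$. Thus $\dist(L,\fw_0)=O(t)$ as $t\to0$, and $L\in\fw_0$.\qed

\section*{Appendix B: Proof of Theorem~\ref{thm:family}}

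The formulas for the flux and the dephasing rates follow from Eq.~\eqref{eq:rates}. One has $L^{\nu\pi}=\nu L^\pi$ for $\nu>0$. If measures of a fixed total mass converge weakly, the functions $y_j$ converge almost everywhere. They are bounded by one and supported in a fixed bounded interval, so the generators converge too. As $\fw$ is a closed cone, we may assume that $\pi=\sum_a\kappa_a\delta_{u^a}$ is finitely supported with $\sum_a\kappa_a\leq d_n$. Then all $y_j$ vanish on $[1,\infty)$.

\paragraph*{The Bath.}
Fix integers $\ell\geq3$ and $M\geq1$. For each $k\in\Lambda:=\{1,\dots,\ell\}^n$ the bath has a sector of energy $E'_k:=-\sum_ik_iE_i$ and dimension $m_k:=\lceil Me^{E'_k/T}\rceil$, with basis $|k,l\rangle$, $1\leq l\leq m_k$. Different sectors may have the same energy. As $M\to\infty$, the Gibbs weight of each sector tends to $\ell^{-n}$.

Let $\mathbf e_i$ be the unit vectors of $\mathbb Z^n$. Call $z\in\mathbb Z^n$ a \emph{shell} if $z+\mathbf e_i\in\Lambda$ for all $i$. The vectors $|i\rangle\otimes|z+\mathbf e_i,l\rangle$ of a shell all have total energy $E'_z:=-\sum_iz_iE_i$, and different shells share no vector. With $N_z:=MZe^{E'_z/T}$, level $i$ has $m_{z+\mathbf e_i}=\lceil N_zd_i\rceil$ vectors in the shell $z$.

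\paragraph*{The Unitary.}
In each shell and for each $a$, form $\lfloor N_z\kappa_a\rfloor$ groups of type $a$. Each group contains one vector of every level, and all groups are disjoint. There are enough vectors because $\sum_a\kappa_a\leq d_n$. At level $i$, assign the vectors $l=1,2,\dots$ to the groups in order of increasing $u^a_{ii}$. Let $U$ act as $u^a$ on the span of each group of type $a$, and as the identity on all remaining basis vectors. Then $U$ is an energy-conserving unitary.

\paragraph*{The Limit Channel.}
Write $U=\sum_{i,j}\kb ij\otimes U_{ij}$, so that
\[
\langle i|\Phi_U(\kb j{j'})|i'\rangle=\tr\big(U_{ij}\rho_BU_{i'j'}^\dagger\big).
\]
The block $U_{ij}$ shifts the sector by $\mathbf e_i-\mathbf e_j$. Hence this matrix element vanishes unless $(i,j)=(i',j')$, or $i=j$ and $i'=j'$.

Consider a sector $k\in\{2,\dots,\ell-1\}^n$. Every $k-\mathbf e_j$ is a shell. For $i\neq j$, the average of $\|U_{ij}|k,l\rangle\|^2$ over $l$ is
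\[
\frac1{m_k}\sum_a\lfloor N_{k-\mathbf e_j}\kappa_a\rfloor\,|u^a_{ij}|^2\longrightarrow\frac{F^\pi_{ij}}{d_j}\qquad(M\to\infty).
\]
The block $U_{jj}$ is diagonal in the basis $|k,l\rangle$, with entries non-decreasing in $l$. For $y\geq0$, the number of entries below $1-y$ is $m_k\,\pi(\{1-u_{jj}>y\})/d_j+O(1)$. As there are only finitely many values, the $l$-th entry equals $1-y_j(l/m_k)$ except for a number of indices $l$ that is bounded in $M$.

The remaining sectors contribute at most their Gibbs weight to any matrix element. Letting first $M\to\infty$ and then $\ell\to\infty$, we obtain a map $\Phi\in\cTO$. It preserves diagonal matrices, has transition probabilities $F^\pi_{ij}/d_j$ for $i\neq j$, and multiplies $\kb ij$, $i\neq j$, by $\int_0^1(1-y_i)(1-y_j)\,dx$.

Finally, $\int_0^1(2y_j-y_j^2)\,dx=d_j^{-1}\int(1-u_{jj}^2)\,d\pi=q_j(F^\pi)$. Therefore
\[
\int_0^1(1-y_i)(1-y_j)\,dx-1=-\tfrac12\big(q_i(F^\pi)+q_j(F^\pi)\big)-\tfrac12\int_0^1(y_i-y_j)^2\,dx\,,
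\]
which is the factor by which $L^\pi$ multiplies $\kb ij$. So $L^\pi=\Phi-\id$, and this lies in $\fw$ by Lem.~\ref{lem:cone}.\qed

\section*{Appendix C: Proof of Proposition~\ref{prop:log}}

Both sides of the inequality are continuous and positively homogeneous in $L$. By Lem.~\ref{lem:cone} we may assume $L=\Phi_U-\id$. We drop the argument $L$ from $F$, $q_j$, $A$ and $\gamma$.

\paragraph*{Notation for Appendices C and D.}
Let $\cM$ be the algebra of energy-conserving operators and $\cN$ the commutant of $H_B$. The state $\sigma:=\diag(d)\otimes\rho_B$ is central in $\cM$, and $\rho_B$ is central in $\cN$. So $\tau:=\tr(\sigma\,\cdot)$ and $\tau_B:=\tr(\rho_B\,\cdot)$ are faithful tracial states on these algebras. We write $\|x\|_s$ for $\tau(|x|^s)^{1/s}$ or $\tau_B(|x|^s)^{1/s}$, according to the algebra, and $\|x\|_\infty$ for the operator norm. These norms satisfy H\"older's inequality \cite{FK86}.

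Write $U=\sum_{i,j}\kb ij\otimes U_{ij}$ and define
\[
P_j:=\kb jj\otimes\one,\qquad w_{ij}:=P_iUP_j\,,\qquad b_j:=\one-U_{jj}^\dagger U_{jj}\,,\qquad a_j:=\kb jj\otimes b_j\,.
\]
Then $P_j,w_{ij},a_j\in\cM$ and $U_{jj},b_j\in\cN$, with $0\leq b_j\leq\one$. Unitarity and the definitions give
\begin{equation}\label{eq:dictionary}
\begin{gathered}
F_{ij}=\|w_{ij}\|_2^2\quad(i\neq j),\qquad a_j=\sum_{i\neq j}w_{ij}^\dagger w_{ij}\,,\qquad\tau_B(b_j)=q_j\leq A/d_j\,,\\
\|U_{ii}-U_{jj}\|_2^2=2\gamma_{ij}\,,\qquad\|b_i-b_j\|_2\leq2\|U_{ii}-U_{jj}\|_2=\sqrt{8\gamma_{ij}}\,.
\end{gathered}
\end{equation}
The second line uses $\langle i|\Phi_U(\kb ij)|j\rangle=\tau_B(U_{jj}^\dagger U_{ii})$. As $\cN$ is finite-dimensional, there are unitaries $v_j\in\cN$ with $U_{jj}=v_j(\one-b_j)^{1/2}$.

\paragraph*{A Spectral Cut-Off.}
Multiplying $U$ from the left by $\sum_j\kb jj\otimes v_j^\dagger$ changes neither $F$ nor the $b_j$. In this appendix the dephasing of the original map enters only through the bound on $\|b_i-b_j\|_2$. So we may assume $U_{jj}=(\one-b_j)^{1/2}$.

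Fix $\eta\in(0,1)$. Let $Q_j\leq P_j$ be $\kb jj$ tensored with the spectral projection of $b_j$ for $[0,\eta]$. Put
\[
G_{ij}:=\|Q_iw_{ij}Q_j\|_2^2\quad(i\neq j),\qquad N(\eta):=\sum_j\tau(P_j-Q_j)\,.
\]
Then $\int_0^1N(\eta)\,d\eta=\sum_j\tau(a_j)=A$, and
\begin{equation}\label{eq:small}
\|w_{ij}Q_j\|_\infty\leq\sqrt\eta\quad(i\neq j),\qquad\|(P_j-w_{jj})Q_j\|_\infty\leq\eta\,.
\end{equation}

\paragraph*{The Part below the Cut-Off Is Almost Symmetric.}
For $i\neq j$, the relation $\sum_kw_{ki}^\dagger w_{kj}=0$ can be written as
\[
w_{ij}+w_{ji}^\dagger=(P_i-w_{ii})w_{ij}+w_{ji}^\dagger(P_j-w_{jj})-\sum_{k\neq i,j}w_{ki}^\dagger w_{kj}\,.
\]
Multiply by $Q_i$ from the left and by $Q_j$ from the right. By Eq.~\eqref{eq:small}, each of the $n$ terms on the right then has $2$-norm at most $\sqrt{\eta A}$. Hence $|\sqrt{G_{ij}}-\sqrt{G_{ji}}|\leq n\sqrt{\eta A}$. The symmetric matrix with zero diagonal and entries $S_{ij}:=\min\{G_{ij},G_{ji}\}$ thus satisfies $0\leq S\leq F$ and
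\begin{equation}\label{eq:low}
0\leq G_{ij}-S_{ij}\leq2n\sqrt\eta\,A\,.
\end{equation}

\paragraph*{The Remainder Has Almost Equal Escape Rates.}
For $i\neq j$,
\[
F_{ij}-G_{ij}=\|w_{ij}(P_j-Q_j)\|_2^2+\|(P_i-Q_i)w_{ij}Q_j\|_2^2\,.
\]
By Eq.~\eqref{eq:small}, the second term is at most $\eta\,\tau(P_i-Q_i)$. Summed over $i\neq j$, the first term gives
\[
\tau\big(a_j(P_j-Q_j)\big)=d_j\psi_j+\eta\,\tau(P_j-Q_j)\,,\qquad\psi_j:=\tau_B\big((b_j-\eta)_+\big).
\]
Consequently
\begin{equation}\label{eq:high}
0\leq\sum_{i\neq j}(F_{ij}-G_{ij})-d_j\psi_j\leq\eta N(\eta)\,.
\end{equation}
Let $R$ be the spectral projection of $b_j$ for $(\eta,1]$. Then $\tau_B(R)\leq q_j/\eta$ and $\psi_j=\tau_B((b_j-\eta)R)$, while $\psi_i\geq\tau_B((b_i-\eta)R)$. For $i\sim j$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:dictionary} give
\begin{equation}\label{eq:psi}
\psi_j-\psi_i\leq\tau_B\big((b_j-b_i)R\big)\leq C\sqrt{A\gamma_\sim/\eta}\,.
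\end{equation}

\paragraph*{Averaging over the Cut-Off.}
Eqs.~\eqref{eq:low}--\eqref{eq:psi} show that for every $\eta\in(0,1)$
\[
\delta_\sim(F)\leq C\Big(\eta N(\eta)+\sqrt\eta\,A+\sqrt{A\gamma_\sim/\eta}\,\Big).
\]
Integrating against $d\eta/\eta$ over $(\varepsilon,1)$ yields $\delta_\sim(F)\ln(1/\varepsilon)\leq C\big(3A+2\sqrt{A\gamma_\sim/\varepsilon}\,\big)$.\qed

\section*{Appendix D: Proof of Proposition~\ref{prop:power}}

By Lem.~\ref{lem:cone}, $L$ is a limit of generators $\nu(\Phi_U-\id)$ which satisfy the hypotheses with $2\alpha$ in place of $\alpha$. The statement is invariant under scaling $L$ and $\alpha$ together. So we may assume $L=\Phi_U-\id$ and use the notation of Eq.~\eqref{eq:dictionary}. This time we multiply $U$ from the left by $\one\otimes v_1^\dagger$. This changes neither $\Phi_U$ nor the $b_j$, and it gives $U_{11}=(\one-b_1)^{1/2}$.

\paragraph*{The Distance Is Controlled by a Third Moment.}
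Let $Y$ and $X$ be as in Eq.~\eqref{eq:collision}. Since $-i\ad_{H'}-\GA[X]\in\fw_0$ and $\GA[X]=\GA[iX]$,
\[
\dist(L,\fw_0)\leq\|\GA[Y]-\GA[iX]\|\,.
\]
The matrix elements of $\GA[W]$ are fixed linear combinations of the numbers $\tr(\rho_BW_{kl}^\dagger W_{ij})$, where $W=\sum\kb ij\otimes W_{ij}$. For $W\in\cM$, the matrix $d_j^{1/s}W_{ij}\rho_B^{1/s}$ is a block of $W\sigma^{1/s}$, whose Schatten $s$-norm is $\|W\|_s$. So for $W,W'\in\cM$, H\"older's inequality for Schatten norms gives
\[
\big|\tr(\rho_BW_{kl}^\dagger W'_{ij})\big|=\big|\tr\big((W_{kl}\rho_B^{1/3})^\dagger\,W'_{ij}\rho_B^{2/3}\big)\big|\leq C\|W\|_3\|W'\|_{3/2}\,.
\]
By complex conjugation the same holds with the two exponents exchanged. Now $\|Y-iX\|_{3/2}=\frac12\|Y\|_3^2$ and $\|X\|_3\leq\|Y\|_3$. Hence $\dist(L,\fw_0)\leq C\|Y\|_3^3$.

We estimate $Y$ block by block. For $i\neq j$, the inequality $w_{ij}^\dagger w_{ij}\leq a_j$ gives $\|w_{ij}\|_3^3\leq\tau_B(b_j^{3/2})$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:dictionary},
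\[
\|b_j-b_1\|_{3/2}^{3/2}\leq\|b_j-b_1\|_1^{1/2}\,\|b_j-b_1\|_2\leq C\alpha\sqrt\varepsilon\,.
\]
For the diagonal blocks we have $0\leq\one-U_{11}\leq b_1^{1/2}$ and $\|U_{jj}-U_{11}\|_3^3\leq2\|U_{jj}-U_{11}\|_2^2\leq4\varepsilon\alpha$. The triangle inequality now yields
\begin{equation}\label{eq:third}
\dist(L,\fw_0)\leq C\big(\tau_B(b_1^{3/2})+\alpha\sqrt\varepsilon\,\big).
\end{equation}

\paragraph*{A Recursion across Scales.}
For $x\in\cM$ let $\mu_t(x):=\inf\{s\geq0:\tau(1_{(s,\infty)}(|x|))\leq t\}$, $t>0$, be its generalised singular values, and likewise in $\cN$. We use the following facts \cite[Lem.~2.5, Cor.~2.8 \& Thm.~4.4]{FK86}: $\mu(x^\dagger x)=\mu(xx^\dagger)$; $0\leq x\leq x'$ implies $\mu(x)\leq\mu(x')$; $\|x\|_s^s=\int_0^\infty\mu_t(x)^s\,dt$; and Ky Fan's inequality $\int_0^t\mu(x+x')\leq\int_0^t\mu(x)+\int_0^t\mu(x')$.

Put $B_j(t):=\int_0^t\mu(b_j)$ and $r_j:=d_j/d_1$. Since $\mu_t(a_j)=\mu_{t/d_j}(b_j)$, we have $\int_0^t\mu(a_j)=d_jB_j(t/d_j)$. For $j\geq2$, unitarity gives
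\[
w_{j1}w_{j1}^\dagger\leq P_j-w_{jj}w_{jj}^\dagger=\kb jj\otimes v_jb_jv_j^\dagger\,,
\]
where $v_j$ now refers to the modified $U$. So $\mu(w_{j1}^\dagger w_{j1})\leq\mu(a_j)$. Applying Ky Fan's inequality to $a_1=\sum_{j\geq2}w_{j1}^\dagger w_{j1}$ on $(0,d_1t)$ gives $B_1(t)\leq\sum_{j\geq2}r_jB_j(t/r_j)$. The same inequality and Cauchy--Schwarz give $B_j(t)\leq B_1(t)+\sqrt t\,\|b_j-b_1\|_2$. Together,
\begin{equation}\label{eq:recursion}
B_1(t)\leq\sum_{j\geq2}r_jB_1(t/r_j)+C\sqrt{\varepsilon\alpha t}\qquad(t>0).
\end{equation}

\paragraph*{Solving the Recursion.}
Let $p:=\min\{T_*/T,\frac74\}>1$ and $\theta:=1-1/p\in(0,\frac12)$. Since $pT\leq T_*$, we have $\sum_{j\geq2}r_j^{1/p}\leq1$. For $g(t):=t^{-\theta}B_1(t)$, Eq.~\eqref{eq:recursion} therefore implies
\[
g(t)\leq\max_{j\geq2}g(t/r_j)+C\sqrt{\varepsilon\alpha}\;t^{1/2-\theta}.
\]
Put $t_*:=\alpha/\varepsilon$. As $B_1\leq q_1\leq2\alpha$, we have $g(t)\leq2\alpha t_*^{-\theta}$ for $t\geq t_*$.

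For $t_0<t_*$ iterate the inequality for $g$, setting $t_{l+1}:=t_l/r_j$ with a maximising $j$, until $t_*$ is first reached or exceeded. Each step increases $t_l$ by at least the factor $1/r_2>1$. So the iteration stops, and the sum of $t_l^{1/2-\theta}$ over the points $t_l<t_*$ is at most $Ct_*^{1/2-\theta}$. Since $\sqrt{\varepsilon\alpha t_*}=\alpha$, we get $g(t)\leq C\alpha t_*^{-\theta}$ for all $t>0$.

Because $\mu_t(b_1)$ is non-increasing, $\mu_t(b_1)\leq B_1(t)/t$. With $t=\alpha\xi$ we conclude that
\[
\mu_{\alpha\xi}(b_1)\leq\min\big\{1,\ C\varepsilon^\theta\xi^{-1/p},\ 2/\xi\big\}\qquad(\xi>0).
\]
Using these three bounds on $(0,\varepsilon^{p-1})$, $(\varepsilon^{p-1},1/\varepsilon)$ and $(1/\varepsilon,\infty)$, respectively, gives
\[
\frac{\tau_B(b_1^{3/2})}\alpha\leq\varepsilon^{p-1}+C\varepsilon^{3\theta/2}\int_{\varepsilon^{p-1}}^{1/\varepsilon}\xi^{-3/(2p)}\,d\xi+C\sqrt\varepsilon\,.
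\]
The middle term is at most $C\varepsilon^{p-1}$ for $p<\frac32$, at most $C\sqrt\varepsilon\ln(1/\varepsilon)$ for $p=\frac32$, and at most $C\sqrt\varepsilon$ for $p>\frac32$. In each case the right-hand side is at most $C\phi(\varepsilon)$, and Eq.~\eqref{eq:third} completes the proof.\qed

\end{document}
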